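# The Price of Stability for Universal Regular Conditional Distributions

Claude

*Autonomous unpublished manuscript*

### Sharp Logarithmic Rates for Lipschitz Probabilistic Transformers

**Abstract.** A probabilistic transformer (PT) approximates any $1$-Lipschitz map from a compact $\mathcal X\subseteq[0,1]^d$ to the Wasserstein space $\mathcal P_1(\mathcal Y)$, to error $\epsilon$, by mixing $O(\epsilon^{-d})$ fixed measures. We determine the cost of requiring the PT to be $1$-Lipschitz as well. For every $d\ge2$, the worst-case number of measures is $\exp(\epsilon^{-1+o(1)})$. The lower bound holds for the target $x\mapsto\delta_x$ on one explicit path-connected planar set, whatever network computes the mixing weights. The upper bound holds for all compact input sets and all closed constraint sets $\mathcal Y$. The transition is abrupt: any fixed Lipschitz bound larger than $1$ is compatible with $O(\epsilon^{-d})$ measures.

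**Keywords:** Regular Conditional Distributions · Transformers · Lipschitz Approximation · Lipschitz-Free Spaces · Sierpiński Carpets

**MSC (2020):** 41A46 · 41A29 · 49Q22 · 68T07 · 46B28

## 1 Introduction

A regular conditional distribution that is Lipschitz for the $1$-Wasserstein distance is stable. Perturbing the conditioning variable changes the conditional expectation of every Lipschitz observable by at most a proportional amount. One would like a model of that distribution to carry the same guarantee.

Kratsios [1] proved that probabilistic transformers are universal approximators of Wasserstein space-valued maps. For a Lipschitz target on a compact subset of $\mathbb R^d$, his construction mixes $N=O(\epsilon^{-d})$ measures. All its outputs are supported in a prescribed, possibly non-convex, set $\mathcal Y$; see Problem 4 of [1], and [2]. It gives no bound on the Lipschitz constant of the approximant. We ask how far it can be improved in this respect.

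(i) **Problem 1 - Stable Universal Approximation:** *How small can the Lipschitz constant of the PT be if $N$ is to remain of order $\epsilon^{-d}$?*

(ii) **Problem 2 - Exact Stability Under Non-Convex Constraints:** *How large must $N$ be if the Lipschitz constant of the PT may not exceed that of its target?*

**Informal Theorem 1 (Exact Stability Is Exponentially Expensive).** *On a certain planar carpet, a $1$-Lipschitz PT with outputs in the carpet needs $N\ge\exp(\epsilon^{-1+o(1)})$ to approximate $x\mapsto\delta_x$ to error $\epsilon$.*

**Informal Theorem 2 (No Set Is Worse).** *Every $1$-Lipschitz target has a $1$-Lipschitz PT approximation with $N\le\exp(\epsilon^{-1-o(1)})$. For fixed $\eta>0$, it has a $(1+\eta)$-Lipschitz one with $N=O(\epsilon^{-d})$.*

Heuristically, a set of positive area can have holes at $n$ different scales if each scale removes about $1/n$ of the area. A mixture of $e^n$ measures has to blur its input at one of these scales. Steering the blur around the holes of that scale raises the Lipschitz constant by about $1/n$.

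**Connection to Lipschitz-Free Spaces.** The closest earlier results concern the Arens–Eells space $\mathcal F(\mathcal X)$, which [1] uses to linearize the Wasserstein distance. The gentle partitions of Lee and Naor [3] give $O(d)$-Lipschitz random projections onto any net of $\mathcal X$ [4, Theorem 2.8]. Lancien and Pernecká [5] obtained finite-rank approximations of the identity of $\mathcal F(\mathcal X)$ with norm $O(\sqrt d)$.

Reaching norm $1$ is the metric approximation property, which Godefroy [6] asked about for subsets of finite-dimensional spaces. It was established for $\mathbb R^d$ in [7], for compact convex and locally downwards closed sets in [8], and for closed $C^1$-submanifolds in [9]. Those results are qualitative. Our subject is the size of the approximant, for which we know of no earlier superpolynomial lower bound, and no upper bound uniform in $\mathcal X$ at Lipschitz constants near $1$. Other Lipschitz-constrained architectures are studied in [10, 11].

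**Origins of the Methods.** Our example is a variant of the fat Sierpiński carpets studied in [12]. Its analysis uses Radon inversion and a mean value argument in the spirit of John's work on the X-ray transform [13]. The upper bound adapts the correctors of homogenization theory [14] and the energy increment argument of weak regularity lemmas [15].

### The Model

**Definition 1 (Mixtures and Probabilistic Transformers).** Let $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal Y\subseteq\mathbb R^D$ be closed. An *$N$-mixture* is a map
$$T(x)=\sum_{j=1}^N w_j(x)\,\mu_j,\qquad x\in\mathcal X,$$
where $\mu_1,\dots,\mu_N\in\mathcal P_1(\mathcal Y)$ and $w(x)$ is a probability vector. It is a *PT with attention parameter $N$* if every $\mu_j$ is finitely supported and $w=\operatorname{Softmax}_N\circ\hat f$ for a ReLU network $\hat f$.

This is the model of [1], with the inclusion as feature map. Such a PT has at least $N$ parameters.

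### 1.1 Notation

Distances in $\mathbb R^d$ are Euclidean, and $\mathcal P_1$ carries the Wasserstein distance $\mathcal W_1$. We write $|A|$ for Lebesgue measure and $\operatorname{Var}$ for the total variation of a function on the circle. The *error* of $T$ as an approximation of $f$ is $\sup_x\mathcal W_1(T(x),f(x))$. The constants $c,C>0$ depend only on $d$ and may change from line to line.

## 2 Main Results

### 2.1 The Lower Bound

**Theorem 1 (Exponential Cost of Stability).** *There is a compact, path-connected set $\mathcal X\subseteq[0,1]^2$ with the following property for all sufficiently large $N$. Let $\epsilon,\eta\ge0$. If a $(1+\eta)$-Lipschitz $N$-mixture $T:\mathcal X\to\mathcal P_1(\mathcal X)$ approximates $x\mapsto\delta_x$ with error at most $\epsilon$, then*
$$\epsilon+\eta\ \ge\ \frac{\exp\big(-(\log\log N)^{2/3}\big)}{\log N}.$$

The weights are arbitrary, so no choice of depth, width, activation function or feature map avoids this bound.

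### 2.2 The Matching Upper Bound

For $0<\eta\le\frac12$, put
$$\Lambda_d(\eta)=\exp\big(C_d\,\eta^{-1}\log^3(1/\eta)\big),$$
where $C_d$ is a sufficiently large constant, which may differ between statements. The upper bound rests on a way of rounding to an arbitrary finite set.

**Theorem 2 (Stable Rounding).** *Let $F\subseteq\mathbb R^d$ be finite and non-empty, $h>0$ and $0<\eta\le\frac12$. There is a $(1+\eta)$-Lipschitz map*
$$T:\{x:\operatorname{dist}(x,F)\le h\}\to\mathcal P_1(F)$$
*such that every $T(x)$ is supported within distance $\Lambda_d(\eta)h$ of $x$.*

**Theorem 3 (Stable Universal Approximation).** *Let $\mathcal X\subseteq[0,1]^d$ be compact, $\mathcal Y\subseteq\mathbb R^D$ closed, and $f:\mathcal X\to\mathcal P_1(\mathcal Y)$ be $1$-Lipschitz. For $\epsilon,\eta\in(0,\frac12]$, the map $f$ is approximated with error at most $\epsilon$ by:*

(i) **Near Stability:** *a $(1+\eta)$-Lipschitz PT with $N\le\Lambda_d(\eta)\,\epsilon^{-d}$;*

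(ii) **Exact Stability:** *a $1$-Lipschitz PT with $N\le\Lambda_d(\epsilon)$.*

Let $\mathcal E_d(N)$ be the infimal error of $1$-Lipschitz PTs with attention parameter at most $N$, in the worst case over all $D,\mathcal X,\mathcal Y,f$ as in Theorem 3. Since $[0,1]^2$ embeds isometrically in $[0,1]^d$, Theorems 1 and 3 give the sharp exponent.

**Corollary 1 (The Optimal Rate).** *For every $d\ge2$ and all large $N$,*
$$\frac{\exp\big(-(\log\log N)^{2/3}\big)}{\log N}\ \le\ \mathcal E_d(N)\ \le\ C\,\frac{(\log\log N)^3}{\log N}.$$
*In particular, $\mathcal E_d(N)=(\log N)^{-1+o(1)}$.*

| Lipschitz bound on the PT | Worst-case $N$ for error $\epsilon$ | Source |
|---|---|---|
| None | $O(\epsilon^{-d})$ | [1] |
| $1+\eta$ | at most $\Lambda_d(\eta)\,\epsilon^{-d}$ | Theorem 3 |
| $1$ | $\exp(\epsilon^{-1+o(1)})$ | Corollary 1 |

*Table 1: Rates for $1$-Lipschitz targets, $d\ge2$.*

Taking $\epsilon=\eta$ in Theorem 1 shows that the power $\eta^{-1}$ in $\Lambda_d(\eta)$ is also optimal.

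**Remark.** Linearizing Theorem 3(ii) for $f(x)=\delta_x$ gives the metric approximation property of $\mathcal F(\mathcal X)$ for compact Euclidean sets. We claim no priority for this qualitative consequence. The contribution here is the rate.

## 3 Conclusion

The rate of [1] survives every Lipschitz constraint strictly weaker than that of the target. At the target's own constant, the worst-case rate becomes logarithmic, with exponent exactly one.

A factor $(\log N)^{o(1)}$ remains between our bounds. Theorem 3 controls $N$, but not the size of the feedforward block or the number of atoms per measure. Theorem 1 concerns fixed components, and does not apply to models whose atoms move with the input.

## Appendix A: Background

We use the following standard results.

- **Kantorovich–Rubinstein duality** [16]. The distance $\mathcal W_1(\mu,\nu)$ is the supremum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz $\phi$. It is therefore a norm of $\mu-\nu$, and it bounds the distance between the means.
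- **Gluing** [16]. For a finite sequence of measures in $\mathcal P_1$, there are random variables with these laws such that each consecutive pair is optimally coupled.
- **Minimax** [17]. For a continuous convex–concave function on a product of compact convex sets, minimum and maximum commute.
- **ReLU representation** [18]. Every continuous piecewise affine map on $\mathbb R^d$ with finitely many pieces is a ReLU network.

Appendices B and C are independent, and each has its own notation.

## Appendix B: Proof of the Lower Bound

### B.1 The Carpet

Fix a sufficiently large integer $J$. Put
$$b=3^J,\qquad n=b^{2J},\qquad\kappa=J^{-4},$$
and let $K$ be the power of $3$ in $[J^5,3J^5)$. For $k\ge1$ and $0\le i\le J$, put
$$r_k=3^{-k}(Kb)^{-J},\qquad R_{k,i}=3(Kb)^{J-i}r_k .$$
Then $R_{k,0}=3^{1-k}$ and $3\le R_{k,i}/r_k\le n$.

A *square* means a closed triadic subsquare of $[0,1]^2$. Let $\mathcal S_{k,0}$ consist of all squares of side $R_{k,0}$. Given $\mathcal S_{k,i}$, cut each $Q\in\mathcal S_{k,i}$ into $K^2$ equal *cells*, and call a cell *inner* if it does not touch $\partial Q$. Let $\mathcal S_{k,i+1}$ consist of the squares of side $R_{k,i+1}$ in the lower left corners of the inner cells.

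The *holes of level $k$* are the open middle ninths of the members of $\mathcal S_{k,J}$. They have side $r_k$. Let $M=M_J$ be the unit square with the holes of levels $1,\dots,n$ removed. A square is *live* if its interior is not contained in one of these holes.

**Lemma 1 (Geometry of the Carpet).** *The set $M$ is path-connected. If $Q$ is live, then $\partial Q\subseteq M$, every subsquare of $Q$ touching $\partial Q$ is live, and $|M\cap Q|\ge|Q|/2$.*

*Proof.* A hole meeting a live square $Q$ is the middle ninth of a subsquare of $Q$, so its closure avoids $\partial Q$. This proves the first two claims about $Q$. Likewise, the finitely many maximal holes have disjoint closures inside $(0,1)^2$, so $M$ is path-connected.

Suppose $Q$ has side $3^jr_k$ with $j\ge1$. The holes of level $k$ cover at most a fraction $\max\{9^{-j},b^{-2}/9\}$ of $Q$. If the side is at least $R_{k,0}$, they cover at most $b^{-2J}/9$. The side lies in $[3r_k,R_{k,0})$ for at most $\log_3n=2J^2$ values of $k$. The total fraction removed is thus at most $\frac18+\frac{2J^2}{9b^2}+\frac19\le\frac12$. ∎

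**Proposition 1.** *Let $T:M\to\mathcal P_1(\mathbb R^2)$ be a $(1+\eta)$-Lipschitz $N$-mixture with $N\le e^n$. Suppose that, for all $x\in M$, the measure $T(x)$ gives no mass to the holes and $\mathcal W_1(T(x),\delta_x)\le\epsilon$. Then*
$$\epsilon+\eta\ge e^{-CJ\log J}/n.$$

We fix such a $T$, and may assume $\eta\le1$.

### B.2 Ridge Test Functions

Let $v_\alpha=(\cos\alpha,\sin\alpha)$, and let $v_\alpha^\perp$ be its rotation by a right angle. Integrals in $\alpha$ are over $[0,2\pi]$. A *profile* is a smooth function $g(\alpha,s)$, periodic in $\alpha$, with
$$|g|+|\partial_\alpha g|\le C\min\{1,s^2\},\qquad|\partial_sg|\le C\min\{|s|,s^{-2}\}.\tag{1}$$
We use five fixed profiles. The first is $g^+(s)=s^2/(1+s^2)$.

For the others, fix a smooth $G_0:\mathbb R^2\to[0,1]$ that is supported in $(\frac1{20},\frac14)\times(-\frac14,\frac14)$ and equals $1$ on $[\frac1{15},\frac15]\times[-\frac15,\frac15]$. Fourier inversion in polar coordinates gives
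$$G_0(z)=\int g_0(\alpha,v_\alpha^\perp\cdot z)\,d\alpha,\qquad g_0(\alpha,s)=\frac1{4\pi^2}\operatorname{Re}\int_0^\infty\widehat{G_0}(tv_\alpha^\perp)\,e^{its}\,t\,dt .$$
The function $g_0$ and all its derivatives are bounded. Two integrations by parts give $\partial_sg_0=O(s^{-2})$. Put
$$g(\alpha,s)=3g_0(\alpha,s)-g_0(\alpha,3s)-2g_0(\alpha,0).$$
Both $g$ and $\partial_sg$ vanish at $s=0$, so $g$ is a profile. Since $G_0(0)=0$,
$$\int g(\alpha,v_\alpha^\perp\cdot z)\,d\alpha=G(z):=3G_0(z)-G_0(3z).$$
The three rotations of $G$ by right angles give the remaining profiles.

Let $\chi(z)=\min\{1,(2-2|z|/n^3)_+\}$, so that $\chi G=G$. For each profile, put $\Gamma(\alpha,z)=\chi(z)g(\alpha,v_\alpha^\perp\cdot z)$. A superscript $+$ refers to the profile $g^+$. Define
$$q(z)=\int\Gamma^+(\alpha,z)\,d\alpha\asymp\chi(z)\min\{1,|z|^2\},\qquad E(\alpha,z)=q(z)\big(\kappa+\mathbf 1\{|v_\alpha^\perp\cdot z|<\kappa|z|\}\big).$$

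At level $k$, let $\nu_x$ be the law of $(Y-x)/r_k$, where $Y\sim T(x)$. Suppressing $k$, put
$$U(x,\alpha)=\int\Gamma(\alpha,z)\,\nu_x(dz),\qquad V(x,\alpha)=\int E(\alpha,z)\,\nu_x(dz),\qquad u(x)=\int U(x,\alpha)\,d\alpha .$$
The map $\alpha\mapsto v_\alpha^\perp\cdot z$ has two monotone pieces on the circle. Together with (1), this gives
$$\sup|W(x,\cdot)|+\operatorname{Var}W(x,\cdot)\le Cu^+(x)\quad\text{for }W=U,V,\qquad\int V(x,\alpha)\,d\alpha\le C\kappa\,u^+(x).\tag{2}$$

### B.3 Technical Lemmata

**Comment:** *A nearly $1$-Lipschitz map that is close to the identity must move mass nearly parallel to any line its input follows. So $U(\cdot,\alpha)$ is nearly constant along lines of direction $v_\alpha$. The essential point is that all $n$ levels share one error budget.*

Let $\ell$ be an oriented line of direction $v_\alpha$, and let $Q\in\mathcal S_{k,i}$ be live. For a large absolute constant $C_1$, put
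$$X_{k,Q}(\ell)=\sup\Big(|U(x,\alpha)-U(x',\alpha)|-C_1\big[V(x,\alpha)+V(x',\alpha)+\kappa^{-1}n^{-2}\big]\Big)_+ .$$
The supremum is over $x,x'\in\ell\cap Q\cap M$ and the five profiles, and it is $0$ if there are no such points. This function of $\ell$ is upper semicontinuous, hence measurable.

**Lemma 2 (Shared Budget Along a Line).** *For each $i<J$ and each line $\ell$ not parallel to an axis,*
$$\sum_{k=1}^n\ \sum_{Q\in\mathcal S_{k,i}\text{ live}}R_{k,i}\,X_{k,Q}(\ell)\le C\kappa^{-3}(Kb)^{2(J-i)}(\log n)(\epsilon+\eta).$$

*Proof.* **Step 1 - One Random Path for All Levels.** Choose a pair of points and a profile for each non-zero term. Parametrize $\ell$ by arclength as $x(\tau)$, and write $v=v_\alpha$. Glue optimal couplings between consecutive chosen points and interpolate linearly. This gives a random path $Y(\tau)$ with $\mathbb E|\dot Y|\le1+\eta$, and with $Y(\tau)\sim T(x(\tau))$ at every chosen point.

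Put $\varrho=|\dot Y|-v\cdot\dot Y\ge0$. At both ends of the path, the mean of $Y$ is within $\epsilon$ of $x(\tau)$. Hence
$$\mathbb E\int\varrho\,d\tau\le2(\epsilon+\eta),\qquad\text{and also}\qquad|v^\perp\cdot\dot Y|^2\le2|\dot Y|\,\varrho.\tag{3}$$

**Step 2 - Localizing to One Level.** Consider the pair chosen for $(k,Q)$, and let $I$ be its parameter interval. Write $r=r_k$ and $L=R_{k,i}/r\in[3,n]$. Put $z(\tau)=(Y(\tau)-x(\tau))/r$ and
$$\Delta=\frac1r\int_I\varrho\ \mathbf 1\{1/n\le|z(\tau)|\le2n^3\}\,d\tau .$$
Let $z,z'$ be the values of $z(\cdot)$ at the ends of $I$, labelled so that $|z|\le|z'|$. Put $s=v^\perp\cdot z$ and $s'=v^\perp\cdot z'$. Omitting $\alpha$, we have
$$|\Gamma(z)-\Gamma(z')|\le\chi(z')\,|g(s)-g(s')|+C|\chi(z)-\chi(z')|.$$

The path $z(\cdot)$ has expected length at most $CL\le Cn$ on $I$. So the last term has expectation at most $Cn^{-2}$. For the same reason, the event that $\chi(z')>0$ and the path leaves the disc of radius $2n^3$ has probability at most $Cn^{-2}$.

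Suppose that the path stays in this disc. Delete from $I$ the times between its first and last visits, if any, to the disc of radius $1/n$. At most two intervals remain, and on them $\int\varrho\le r\Delta$. Since $|\dot Y|=1+r\,v\cdot\dot z+\varrho$, the length of $Y/r$ on these intervals is at most $2L+2|z'|+2/n+\Delta$. By (3) and Cauchy–Schwarz,
$$|s-s'|^2\le8n^{-2}+C(L+|z'|+\Delta)\Delta.\tag{4}$$

**Step 3 - A Pathwise Estimate.** We claim that
$$\chi(z')\,|g(s)-g(s')|\le C\big(E(z')+\kappa^{-1}n^{-2}+\kappa^{-3}L\Delta\big).\tag{5}$$
Since $g$ is bounded, we may assume $L\Delta\le\kappa$. There are three cases.

- Suppose $|z'|\le\kappa^{-2}$. By (1),
$$|g(s)-g(s')|\le C\min\{1,|z'|\}\,|s-s'|\le C\kappa\min\{1,|z'|^2\}+C\kappa^{-1}|s-s'|^2,$$
and (4) gives (5).
- Suppose $|z'|>\kappa^{-2}$ and $|s'|<\kappa|z'|$. Then $\chi(z')\le CE(z')$, which gives (5).
- Suppose $|z'|>\kappa^{-2}$ and $|s'|\ge\kappa|z'|$. Then $|s'|\ge1/\kappa$, and (4) gives $|s-s'|^2\le C\kappa|z'|\le C|s'|$. Thus $|s-s'|\le|s'|/2$, and (1) gives $|g(s)-g(s')|\le C\kappa$. Again (5) follows.

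Now take expectations. For $C_1$ large, the chosen pair contributes at most $C\kappa^{-3}L\,\mathbb E\Delta$ to $X_{k,Q}(\ell)$. Multiplied by $R_{k,i}$, this is $C\kappa^{-3}L^2\,\mathbb E[r\Delta]$, where $L=3(Kb)^{J-i}$ does not depend on $k$.

For fixed $k$, the intervals $I$ do not overlap. For fixed $\tau$, the condition $r_k/n\le|Y(\tau)-x(\tau)|\le2n^3r_k$ holds for at most $C\log n$ levels. So the quantities $r\Delta$ sum to at most $C\log n\int\varrho$, and (3) completes the proof. ∎

We next move Lebesgue measure to the edges of the holes in $J$ steps. Fix $k$ and one of the four rotations of $G$. We describe the construction for $G$ itself; for a rotation, only the position of $P^*$ below is rotated.

For $P\in\mathcal S_{k,J}$, let $P^*$ be the square of side $r_k/81$ immediately to the left of the midpoint of the left edge of the hole in $P$. If $P$ is live, then so is $P^*$, by two applications of Lemma 1. The set $P^*+r_k\operatorname{supp}G$ lies in the hole. Therefore
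$$\int G\,d\nu_x=0\qquad\text{for }x\in M\cap P^*.\tag{6}$$

Let $m_0$ be Lebesgue measure on $M$. To obtain $m_{i+1}$ from $m_i$, discard the mass of the cells that are not inner. Spread the mass of each inner cell uniformly over $M\cap P$, where $P\in\mathcal S_{k,i+1}$ is its corner square. In the last step, use $M\cap P^*$ instead.

By Lemma 1, this is well defined and $m_i$ has density at most $C(2b^2)^i$. For $i<J$, the density is a constant $c_Q$ on $M\cap Q$ for each live $Q\in\mathcal S_{k,i}$.

Let $Q(x)$ be the member of $\mathcal S_{k,i}$ containing $x$, and put
$$\mathcal R_{k,i}=\kappa^{-1}n^{-2}+\iint X_{k,Q(x)}(x+\mathbb Rv_\alpha)\,d\alpha\,d(m_i+m_{i+1})(x).$$
Chords of $Q$ have length at most $2R_{k,i}$, and
$$(2b^2)^{i+1}(Kb)^{2(J-i)}\le2^JK^{2J}b^2\,n .$$
Integrating Lemma 2 over the lines that meet the unit square therefore gives
$$\sum_{k=1}^n\sum_{i<J}\mathcal R_{k,i}\le J^5/n+n\,e^{CJ\log J}(\epsilon+\eta).\tag{7}$$

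**Lemma 3 (Mean Value Comparison).** *Let $\mathcal M_i=\int u^+dm_i$. For each of the five profiles and each $i<J$,*
$$\Big|\int u\,dm_i-\int u\,dm_{i+1}\Big|\le C\kappa(\mathcal M_i+\mathcal M_{i+1})+C\mathcal R_{k,i}.$$

*Proof.* Write $R=R_{k,i}$, and let $a=R/K$ be the side of a cell. Summing over the live $Q\in\mathcal S_{k,i}$, put
$$\mathcal B=\sum_Qc_Q\,R\int_{\partial Q}u^+(p)\,dp .$$
For $x$ in the interior of such a $Q$, let $p(x,\alpha)\in\partial Q\subseteq M$ be the exit point of the ray from $x$ in direction $v_\alpha$. For $W=U,V$, define
$$\widetilde W(x)=\int W(p(x,\alpha),\alpha)\,d\alpha=\int_{\partial Q}W(p,\alpha(x,p))\,\mathsf k(x,p)\,dp .$$
Here $\alpha(x,p)$ is the direction of $p-x$, and $\mathsf k(x,p)$ is the distance from $x$ to the side containing $p$, divided by $|x-p|^2$. Note that $\mathsf k\le|x-p|^{-1}$ and $|\nabla_x\mathsf k|\le C|x-p|^{-2}$.

**Step 1 - $\widetilde W$ Varies Little on Cells.** Fix $p\in\partial Q$ and an inner cell at distance $t\ge a$ from $p$. By (2), the oscillation of the last integrand over the cell is at most
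$$t^{-1}\operatorname{Var}_AW(p,\cdot)+Ca\,t^{-2}u^+(p),$$
where $A$ is the arc of directions from the cell to $p$.

The sum of $t^{-1}$ over the inner cells met by one ray from $p$ is at most $Ca^{-1}\log K$. The sum of $at^{-2}$ over all inner cells obeys the same bound. Each inner cell has the same mass, at most $c_Qa^2$, under $m_i$ and $m_{i+1}$. Over the remaining cells, $\int\mathsf k(x,p)\,dx\le Ca\log K$. Since $a\log K\le C\kappa R$, we obtain
$$\Big|\int\widetilde W\,dm_i-\int\widetilde W\,dm_{i+1}\Big|\le C\kappa\mathcal B.\tag{8}$$

**Step 2 - $\widetilde U$ Is Close to $u$.** Polar coordinates about $p$ and (2) give $\int\widetilde V\,dm_i\le C\kappa\mathcal B$. By (8), the same holds for $m_{i+1}$. Apply the definition of $X_{k,Q}$ to the pair $x,\,p(x,\alpha)$ and integrate. This gives
$$\int|u-\widetilde U|\,dm_j\le C\kappa(\mathcal M_j+\mathcal B)+C\mathcal R_{k,i},\qquad j=i,\,i+1.\tag{9}$$

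**Step 3 - Removing the Boundary Term.** Fix $p\in\partial Q$ and $z\in\mathbb R^2$. For $x$ outside a subset of $Q$ of area $R^2/4$, we have both $\mathsf k(x,p)\ge c/R$ and $|v^\perp_{\alpha(x,p)}\cdot z|\ge c|z|$. Since $|M\cap Q|\ge R^2/2$,
$$\int_{M\cap Q}\Gamma^+(\alpha(x,p),z)\,\mathsf k(x,p)\,dx\ge cR\,q(z).$$
Hence $c\mathcal B\le\int\widetilde U^+dm_i$. As $\kappa$ is small, (9) for $g^+$ yields $\mathcal B\le C(\mathcal M_i+\mathcal R_{k,i})$. Combining this with (8) and (9) proves the lemma. ∎

### B.4 Proof of the Main Lower Bound

*Proof of Proposition 1.* Apply Lemma 3 to $g^+$. Since $J\kappa$ is small, every $\mathcal M_i$ is at most $C(\mathcal M_0+\sum_j\mathcal R_{k,j})$. Now apply it to the profile of $G$, for which $\int u\,dm_J=0$ by (6). We get
$$\int_M\int G\,d\nu_x\,dx\le CJ\kappa\,\mathcal M_0+C\sum_{i<J}\mathcal R_{k,i}.$$

Let $\Psi(z)$ be the sum of $G(z/r_k)$ over $1\le k\le n$ and over the four rotations of $G$. For every $z$, we have $\sum_kq(z/r_k)\le C\log n\le CJ^2$. Summing the last display and using (7) gives
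$$\int_M\int\Psi(y-x)\,T(x)(dy)\,dx\le C/J+n\,e^{CJ\log J}(\epsilon+\eta).\tag{10}$$

On the other hand,
$$\sum_{k=1}^nG(z/r_k)\ge2\sum_{k=1}^nG_0(z/r_k)-G_0(z/r_{n+1}).$$
So $\Psi\ge-4$ everywhere, and $\Psi\ge2$ when $r_n/5\le|z|_\infty\le r_1/5$. We bound the two exceptional ranges under the measure $T(x)(dy)\,dx$.

- By Markov's inequality, the set $|y-x|_\infty>r_1/5$ has mass at most $5\epsilon/r_1\le5n\epsilon$.
- Since $T(x)\le\sum_j\mu_j$, Fubini's theorem shows that the set $|y-x|_\infty<r_n/5$ has mass at most $Nr_n^2\le(e/9)^n$.

As $|M|\ge\frac12$, the left side of (10) is at least $1-30n\epsilon-6(e/9)^n$. For large $J$, the proposition follows. ∎

*Proof of Theorem 1.* For all large $J$, place a copy of $M_J$, scaled by $J^{-2}$, on the bottom edge of the unit square, with the copies disjoint. Let $\mathcal X$ be the union of these copies and the bottom edge. It is compact and path-connected.

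Given $N$, take the least $J$ with $n=9^{J^2}\ge\log N$. Then $n\le9^{2J}\log N$ and $J\le C\sqrt{\log\log N}$. Restrict $T$ to the $J$-th copy and rescale. Proposition 1 applies with error $J^2\epsilon$, and gives $\epsilon+\eta\ge e^{-CJ\log J}/\log N$. For large $N$, we have $CJ\log J\le(\log\log N)^{2/3}$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Technical Lemmata

By minimax, it will suffice to control the Lipschitz ratio on average. Fix a finite set $X$, with at least two points, lying within distance $h$ of $F$. An *edge* is an ordered pair $e=(x,x')$ of distinct points of $X$, and its length is $t_e=|x'-x|$. For $\psi:X\to\mathbb R^d$, put
$$\partial\psi(e)=\frac{\psi(x')-\psi(x)}{t_e}.$$
Let $\lambda$ be a probability measure charging every edge. Unmarked norms and inner products of functions on edges are those of $L^2(\lambda;\mathbb R^d)$.

For $s>0$, let $w^s$ be the element of least norm in the compact convex set $\{\partial\Phi:\|\Phi-\mathrm{id}\|_\infty\le s\}$. Put $\beta(s)=1-\|w^s\|^2\in[0,1]$.

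**Lemma 4 (Correctors).** *For $s<S$ and every $\psi:X\to\mathbb R^d$,*
$$\|w^s-w^S\|^2\le\beta(S)-\beta(s),\qquad|\langle w^S,\partial\psi\rangle|\le\|\psi\|_\infty/S .$$

*Proof.* We have $\langle w^S,w-w^S\rangle\ge0$ for every competitor $w$ at radius $S$. Taking $w=w^s$ gives the first bound. Taking $w=\partial(\mathrm{id}\pm\psi)$ with $\|\psi\|_\infty=S$ gives $|\langle w^S,\partial\psi\rangle|\le\langle w^S,\partial\,\mathrm{id}\rangle\le1$. ∎

The next lemma shows that averaging over an ellipsoid makes the cost of rounding quadratic, apart from one exact difference. Let $Z$ be uniform in the unit ball, and let $d\theta$ be the uniform probability measure on the unit sphere.

**Lemma 5 (Chord Estimate).** *Let $\sigma$ be an invertible matrix, and let $\xi:\mathbb R^d\to\mathbb R^d$ be bounded and Borel. Let $\Pi(y)$ be the law of $y+\sigma Z+\xi(y+\sigma Z)$, and put $b(y)=\mathbb E\,\xi(y+\sigma Z)$. For $y'=y+tw$ with $t>0$, put*
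$$\Xi=d\,|\sigma^{-1}w|^2\sup_{p\in[y,y']}\int|\xi(p+\sigma\theta)|^2\,d\theta .$$
*Then $|b(y')-b(y)|^2\le t^2\,\Xi$, and*
$$\frac{\mathcal W_1(\Pi(y),\Pi(y'))}{t}\le\frac{1+|w|^2}2+w\cdot\frac{b(y')-b(y)}t+\frac\Xi2 .$$

*Proof.* We may assume $u=\sigma^{-1}w\ne0$. For $0\le\tau\le t$ and $\theta\cdot u>0$, put
$$l=2\,\theta\cdot u/|u|^2,\qquad p^+=y+\tau w+\sigma\theta,\qquad p^-=p^+-lw .$$
Thus $p^-$ corresponds to the reflection of $\theta$ in $u^\perp$. Let $\omega$ have density $d\,(\theta\cdot u)_+$ with respect to $d\theta\,d\tau$. The divergence theorem gives the identity of measures
$$\operatorname{Law}(y'+\sigma Z)-\operatorname{Law}(y+\sigma Z)=\int(\delta_{p^+}-\delta_{p^-})\,d\omega .$$

Write $\zeta=\xi(p^+)-\xi(p^-)$. Testing the identity against linear functions and against $\xi$ gives $\int l\,d\omega=t$ and $\int\zeta\,d\omega=b(y')-b(y)$. The measure $\omega/l$ has constant density $d|u|^2/2$ on the hemisphere, so $\int|\zeta|^2l^{-1}d\omega\le t\,\Xi$. Cauchy–Schwarz gives the first claim. By duality,
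$$\mathcal W_1(\Pi(y),\Pi(y'))\le\int|lw+\zeta|\,d\omega\le\int\frac l2\big(1+|w+\zeta/l|^2\big)\,d\omega .$$
Expanding the square gives the second. ∎

**Lemma 6 (Rounding on Average).** *Let $1/\kappa$ be a sufficiently large integer and $m=\lceil\kappa^{-1}\log(1/\kappa)\rceil$. Let $s\ge h$ and $S=\kappa^{-8m}s$. There is a map $T:X\to\mathcal P_1(F)$, with each $T(x)$ supported within distance $S$ of $x$, such that*
$$\int\frac{\mathcal W_1(T(x),T(x'))}{t_e}\,d\lambda\le1-\frac{\beta(s)}2+C_*\big(\kappa+\beta(S)-\beta(s)\big).$$
*The constant $C_*$ depends only on $d$.*

*Proof.* Write $w=w^s=\partial\Phi$, with $\|\Phi-\mathrm{id}\|_\infty\le s$, and $\bar w=w^S$. Put
$$\gamma=\kappa+\|w-\bar w\|^2,\qquad H=\bar w\bar w^\top+|w-\bar w|^2I .$$
Then $ww^\top\preceq2H$. Let $\mu$ be the image of $(1+\operatorname{tr}H)\lambda$ under $(x,x')\mapsto x$. Its mass is at most $d+2$. When a function on $X$ is integrated over edges, it is evaluated at the first endpoint.

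**Step 1 - Choosing a Scale.** For $0\le j\le m$, let $\mathcal Q_j$ be the grid of cubes of side $\rho_j=\kappa^{8j}S$. Shift all these nested grids by one vector, uniform in $[0,S)^d$. Let $\mathcal C_j$ consist of the edges that are longer than $\rho_j$ or join different cubes of $\mathcal Q_j$. An edge belongs to $\mathcal C_j$ with probability at most $Ct_e/\rho_j$. We can therefore fix a shift for which
$$\int_{\mathcal C_j}\frac{1+|\bar w|}{t_e}\,d\lambda\le\frac{Cm}{\rho_j}\qquad\text{for all }j<m.\tag{11}$$

Let $E_0$ contain all edges, and let $E_{j+1}=\{e\notin\mathcal C_j:t_e\le\rho_{j+1}\}$. Then $E_{j+1}\subseteq\mathcal C_j^c\subseteq E_j$. For a function $\phi$ on edges, define $[\phi]_j$ on $X\cap Q$, for $Q\in\mathcal Q_j$, by
$$[\phi]_j=\frac1{\mu(Q)}\int_{\{(x,x')\in E_j:\ x\in Q\}}\phi\,d\lambda .$$
The matrices $A_j=\kappa I+[H]_j$ satisfy $\kappa I\preceq A_j\preceq2I$. By telescoping, some $j<m$ has
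$$\int(\log\det A_j-\log\det A_{j+1})\,d\mu\le C\kappa .$$

Fix this $j$, and put $B=A_j$ and $A=A_{j+1}$. Let $l_1,\dots,l_d$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$, and let $P$ be their sum. Since $B$ is constant on cubes of $\mathcal Q_j$, the last inequality reads
$$\int\sum_i(l_i-1-\log l_i)\,d\mu+\int_{E_j\setminus E_{j+1}}\operatorname{tr}(B^{-1}H)\,d\lambda\le C\kappa.\tag{12}$$
Both terms are non-negative. Since $A+B\preceq4I$, the Frobenius norm satisfies
$$\|(A-B)B^{-1/2}\|_F^2\le4\operatorname{tr}\big[B^{-1}(A-B)(A+B)^{-1}(A-B)\big]=4\sum_i\frac{(l_i-1)^2}{l_i+1}.$$
Both $(l-1)^2/(l+1)$ and $(l-2)_+$ are at most $C(l-1-\log l)$. Therefore
$$\int\|(A-B)B^{-1/2}\|_F^2\,d\mu\le C\kappa,\qquad\int\phi P\,d\mu\le2d\int\phi\,d\mu+C\kappa\|\phi\|_\infty\quad\text{for }\phi\ge0.\tag{13}$$

Put $r=\kappa^4\rho_j$ and $\rho=\rho_{j+1}=\kappa^4r$. Then $h\le s\le\rho$, and the right side of (11) is at most $C\kappa^2/r$. Call the edges of $\mathcal C_j$ *cut*, those of $E_{j+1}$ *short*, and the others *medium*. Medium edges lie in $E_j\setminus E_{j+1}$. Call the cubes of $\mathcal Q_{j+1}$ *fine*.

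**Step 2 - The Ellipsoids Stay Near $F$.** We show that, for every unit vector $\theta$,
$$\int\operatorname{dist}\big(\Phi+rB^{1/2}\theta,\,F\big)^2\,d\mu\le C\gamma r^2.\tag{14}$$

Let $g$ be the square of a mollification of $\operatorname{dist}(\cdot,F)$ at scale $\kappa r$. Then $|\sqrt g-\operatorname{dist}(\cdot,F)|\le\kappa r$, and $\sqrt g$ is $1$-Lipschitz. Within distance $3r$ of $F$, we have $\|\nabla^2g\|\le C/\kappa$.

For $0\le\tau\le r$, put $p_\tau=\Phi+\tau B^{1/2}\theta$. This point is within $2r$ of $F$, and it varies by at most $C\rho$ on each fine cube. Let $G(\tau)=\int g(p_\tau)\,d\mu$, and let $\Gamma$ be the $\mu$-average of $\nabla g(p_\tau)$ over each fine cube. Then
$$G'(\tau)=\int\Gamma\cdot B^{1/2}\theta\,d\mu,\qquad\int|\Gamma|^2d\mu\le4G(\tau),\qquad|\Gamma|\le Cr .$$

Let $\zeta=B^{-1/2}\theta$ and $\psi=g(p_\tau)\zeta$, so that $\|\psi\|_\infty\le Cr^2\kappa^{-1/2}$. Lemma 4 gives $|\langle\bar w,\partial\psi\rangle|\le C\kappa r$. We split this inner product by type of edge.

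- Cut edges contribute $O(\kappa r)$, by (11).
- On an uncut edge, $B(x')=B(x)$ and $p_\tau(x')=p_\tau(x)+t_ew$. Hence $|\bar w\cdot\partial\psi|\le Cr|\bar w\cdot\zeta||w|\le Cr\operatorname{tr}(B^{-1}H)$. Medium edges thus contribute $O(\kappa r)$, by (12).
- On a short edge, $t_e|w|\le3\rho$. Hence $\bar w\cdot\partial\psi=(\bar w\cdot\zeta)\big(\Gamma\cdot w+O(|w|\rho/\kappa)\big)$. The error integrates to $O(\rho\kappa^{-3/2})=O(\kappa r)$.

It follows that $\big|\int\Gamma\cdot[w\bar w^\top]_{j+1}\,\zeta\,d\mu\big|\le C\kappa r$, and so
$$G'(\tau)\le C\kappa r+\int|\Gamma|\,\big|\big(B-[w\bar w^\top]_{j+1}\big)\zeta\big|\,d\mu .$$

Put $a=\kappa+\big[|w-\bar w|^2\big]_{j+1}$, so that $\int a\,d\mu\le C\gamma$. We have
$$B-[w\bar w^\top]_{j+1}=(B-A)+aI+\big[(\bar w-w)\bar w^\top\big]_{j+1}$$
and
$$a|\zeta|^2+\big[(\bar w\cdot\zeta)^2\big]_{j+1}=\zeta^\top A\zeta\le P .$$
By Cauchy–Schwarz, each of the last two matrices in the decomposition sends $\zeta$ to a vector of length at most $\sqrt{aP}$. Applying (13), with $\phi=|\Gamma|^2$, gives
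$$G'\le C\kappa r+C\sqrt{\kappa G}+2\Big(\int a\,d\mu\Big)^{1/2}\Big(\int|\Gamma|^2P\,d\mu\Big)^{1/2}\le C\sqrt\gamma\,\sqrt{G+\kappa r^2}.$$
Since $G(0)\le C\kappa^2r^2$, integration gives $G(r)\le C\gamma r^2$. This proves (14).

**Step 3 - Rounding.** If $\operatorname{dist}(p,F)\le2r$, let $\xi(p)$ be the vector from $p$ to a nearest point of $F$, with ties broken by a fixed order. Otherwise let $\xi(p)=0$. For $x\in X$, put $p=\Phi(x)+rB(x)^{1/2}Z$, and define
$$T(x)=\operatorname{Law}\big(p+\xi(p)\big),\qquad b(x)=\mathbb E\,\xi(p).$$
Then $T(x)$ is supported in $F$, within $4r\le S$ of both $x$ and $\Phi(x)$. Also $|b|\le2r$.

On a cut edge,
$$\frac{\mathcal W_1(T(x),T(x'))}{t_e}\le|w|+\frac{8r}{t_e}\le\frac{1+|w|^2}2+\frac{8r}{t_e}.$$
By (11), the last term integrates to $O(\kappa^2)$.

On an uncut edge, apply Lemma 5 with $\sigma=rB^{1/2}$ and $y=\Phi(x)$. For a medium edge, $|\xi|\le2r$ gives $\Xi\le C\operatorname{tr}(B^{-1}H)$.

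For short edges, let $\phi$ be the $\mu$-average over each fine cube of $\int\operatorname{dist}(\Phi+rB^{1/2}\theta,F)^2d\theta$. Moving the centre of the ellipsoid by $C\rho$ changes this spherical mean by at most $Cr\rho\le\kappa r^2$. Hence, on a short edge,
$$\Xi\le Cr^{-2}(\phi+\kappa r^2)\operatorname{tr}(B^{-1}H).$$
The function $\phi$ is constant on fine cubes and is at most $4r^2$. By (12), (13) and (14),
$$\int_{\text{uncut}}\Xi\,d\lambda\le C\kappa+Cr^{-2}\int(\phi+\kappa r^2)P\,d\mu\le C\gamma .$$

It remains to bound the first-order term of Lemma 5. Write
$$\int_{\text{uncut}}w\cdot\partial b\,d\lambda=\int_{\text{uncut}}(w-\bar w)\cdot\partial b\,d\lambda+\langle\bar w,\partial b\rangle-\int_{\text{cut}}\bar w\cdot\partial b\,d\lambda .$$
The first term is at most $C\gamma$, because $|\partial b|^2\le\Xi$. The second is at most $2r/S\le C\kappa$, by Lemma 4. The third is $O(\kappa^2)$, by (11).

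The average Lipschitz ratio is therefore at most $\frac12(1+\|w\|^2)+C\gamma$. Since $\|w\|^2=1-\beta(s)$ and $\gamma\le\kappa+\beta(S)-\beta(s)$, the lemma follows. ∎

### C.2 Proofs of the Main Upper Bounds

*Proof of Theorem 2.* Let $X$ and $\lambda$ be as above, and put $s_i=\kappa^{-8mi}h$. The numbers $\kappa+\beta(s_i)$ are non-decreasing and lie in $[\kappa,2]$. So some $i\le C\log(1/\kappa)$ satisfies
$$\beta(s_{i+1})-\beta(s_i)\le\frac{\kappa+\beta(s_i)}{2C_*}.$$
Apply Lemma 6 with $s=s_i$. The terms in $\beta(s_i)$ cancel, and the average Lipschitz ratio is at most $1+(C_*+1)\kappa$. The support radius is at most
$$s_{i+1}\le h\exp\big(C\kappa^{-1}\log^3(1/\kappa)\big).$$
Taking $1/\kappa=\lceil C/\eta\rceil$ makes these bounds at most $1+\eta$ and $\Lambda_d(\eta)h$.

The maps $X\to\mathcal P_1(F)$ obeying this support bound form a compact convex set that does not depend on $\lambda$. The average ratio is continuous, convex in $T$ and linear in $\lambda$. The measures $\lambda$ charging every edge are dense. The minimax theorem therefore gives one $T$ whose ratio is at most $1+\eta$ on every edge.

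This holds for every finite subset $X$ of the $h$-neighbourhood of $F$. Since $\mathcal P_1(F)$ is compact and the constraints are closed, Tychonoff's theorem gives such a map on the whole neighbourhood. ∎

*Proof of Theorem 3.* For (i), it suffices to reach error $C\epsilon$ and Lipschitz constant $1+C\eta$, and then rescale $\epsilon$ and $\eta$.

**Step 1 - Smooth Weights.** Put $h=\epsilon/\Lambda_d(\eta)$, and let $F=\{x_1,\dots,x_N\}$ be a maximal $h$-separated subset of $\mathcal X$. Then $N\le(C/h)^d$. Apply Theorem 2 with $2h$ in place of $h$. Convolve the resulting map in $x$ with a mollifier of radius $h/2$. Then mix it with the uniform measure on $F$, giving the latter weight $\epsilon$.

This yields $T_1(x)=\sum_jw_j(x)\delta_{x_j}$, whose weights are smooth and positive near $\mathcal X$. On $\mathcal X$, it is $(1+\eta)$-Lipschitz and within $C\epsilon$ of $x\mapsto\delta_x$.

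**Step 2 - The Network.** Choose a smooth, compactly supported map on $\mathbb R^d$ that equals $(\log w_j)_j$ near $\mathcal X$. Its piecewise affine interpolants on the standard triangulations of finer and finer grids are ReLU networks, and they converge to it in $W^{1,\infty}$. The corresponding softmax weights converge uniformly and in Lipschitz seminorm.

Hence, for some ReLU network $\hat f$, the map
$$T_2(x)=\sum_j\operatorname{Softmax}_N(\hat f(x))_j\,\delta_{x_j}$$
is $(1+2\eta)$-Lipschitz on $\mathcal X$ and within $C\epsilon$ of $x\mapsto\delta_x$.

**Step 3 - The Measures.** Choose finitely supported $\mu_j\in\mathcal P_1(\mathcal Y)$ with $\mathcal W_1(\mu_j,f(x_j))\le\eta h$. Then $\mathcal W_1(\mu_i,\mu_j)\le(1+2\eta)|x_i-x_j|$. Let $\hat T$ be obtained from $T_2$ by replacing each $\delta_{x_j}$ with $\mu_j$.

Convexity of $\mathcal W_1$, applied along an optimal coupling of $T_2(x)$ and $T_2(x')$, shows that $\hat T$ is $(1+2\eta)^2$-Lipschitz. Convexity also gives
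$$\mathcal W_1(\hat T(x),f(x))\le\eta h+\mathcal W_1(T_2(x),\delta_x)\le C\epsilon .$$
This proves (i).

**Step 4 - Exact Stability.** Apply (i) with $\eta=\epsilon$, and replace each $\mu_j$ by $(\mu_j+\epsilon\hat T(x_1))/(1+\epsilon)$. This divides all distances between outputs by $1+\epsilon$, and moves each output by at most $C\epsilon$. Rescaling $\epsilon$ and absorbing $\epsilon^{-d}$ into $\Lambda_d(\epsilon)$ proves (ii). ∎
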